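# EFFICIENT ESTIMATION WITHOUT SMOOTHNESS IN SEMIPARAMETRIC GENERALIZED LINEAR MODELS WITH A LOG-CONCAVE RANDOM NUISANCE FUNCTION

Claude

*Autonomous unpublished manuscript*

> We study semiparametric generalized linear models with a concave log-likelihood, whose nonparametric component is drawn once from a known log-concave law with bounded sample paths. Integrating this component out gives an estimator of the parametric component that attains the information bound at the realized function, in probability with respect to that function. No condition on smoothness, dimension or rate of convergence is needed. Bernstein–von Mises theorems hold in the same sense, also for smooth integral functionals. For logistic and probit models with a Gaussian field of Sobolev type, of any known positive smoothness and in any dimension, efficiency persists when the smoothing parameter is chosen from a compact range by maximum likelihood. Log-concavity cannot simply be dropped: for a certain scale mixture of Gaussian laws, no estimator has a polynomial rate.

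*AMS subject classifications.* Primary 62G20; secondary 62F12, 62F15, 62J12.

*Key words and phrases.* Generalized linear model, integrated likelihood, information bound, undersmoothing, log-concave measure, Bernstein–von Mises theorem.

## 1. Introduction

Let $Y$ be a response and $X=(W,Z)$ a covariate, with $W\in\mathbb R^J$. Suppose that, given $X$, the density of $Y$ with respect to a measure $\nu$ is $\exp\{\ell(y,\theta)\}$, where

$$\ell(y,\theta)=b_1(\theta)y+b_2(\theta),\qquad \theta=W^T\alpha_0+g(Z).\tag{1}$$

The functions $b_1,b_2$ are known, and $\alpha_0$ and $g$ are unknown. Rice (1986) and Chen (1995) asked whether $\alpha_0$ can be estimated efficiently from a fit whose amount of smoothing is the right one for $g$. Chen studied regression splines, and conjectured that the smoothing parameter could even be left to a standard data-driven rule.

We take up this question when $g$ is drawn once from a law $\Pi$. This is the reading of smoothing in Wahba (1978), and it is the usual model for spatial binary and count data [Diggle, Tawn and Moyeed (1998)]. The right amount of smoothing is then the one prescribed by $\Pi$, because the conditional mean of $g$ minimizes mean squared error. We ask whether the same $\Pi$ gives efficient inference on $\alpha_0$.

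As an example, take a logistic regression whose intercept is a planar Gaussian field with exponential covariance. The usual rate for estimating such a surface is $n^{-1/6}$. Semiparametric theory for nonlinear links normally asks for a rate faster than $n^{-1/4}$, so it says nothing about this common model.

We show that no rate is needed. Suppose that $\ell$ is concave in $\theta$ and that $\Pi$ is any log-concave law with bounded paths. Then the integrated likelihood has the quadratic expansion given by the efficient score and information at the realized $g$ (Theorem 1). The covariate $Z$ may lie in a general space, $g$ may be nowhere continuous, and the law of $W$ given $Z$ may be arbitrarily rough. Smooth integral functionals of $g$ are also estimated efficiently (Theorem 2). For binary responses and Gaussian fields of Sobolev type, the smoothing parameter may be estimated by maximum likelihood, however rough the field (Theorem 3). For a mixture of log-concave laws, even polynomial rates can be impossible (Theorem 4).

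These are statements in probability under the joint law of $g$ and the data. They are not asserted for every fixed $g$, and they do not settle Chen's conjecture in its original form for regression splines.

Section 2 discusses earlier work and the idea of the proof. The estimate is defined in Section 3 and the results are stated in Section 4. Sections 5–7 contain the proofs.

## 2. Remark on rate conditions

Let $g$ have smoothness $p$ on $[0,1]^d$. Chen's (1995) theorem assumes $p>d/2$, and it covers the optimal number of knots when $p>d$. Chen also reports a heuristic argument of Speckman that the penalized likelihood of Green (1987) fails at data-driven smoothing levels. Efficiency results for profile and penalized likelihood are given by Severini and Wong (1992) and Mammen and van de Geer (1997). Bernstein–von Mises theorems at a fixed $g$ are given by Castillo (2012), Bickel and Kleijn (2012), Castillo and Rousseau (2015), Yang, Cheng and Dunson (2015) and Rosa (2026). These results control the nuisance function through smoothness, entropy or contraction conditions.

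Some such condition is unavoidable for results that hold at every $g$. Ritov and Bickel (1990) showed that positive information is compatible with the absence of any polynomial rate. Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) found smoothness thresholds below which root-$n$ estimation of related functionals is impossible.

The closest result under a prior that we know is the extension of Doob's (1949) theorem by Ritov, Bickel, Gamst and Kleijn (2014). They show that the posterior is root-$n$ consistent with prior probability one, provided that a uniformly root-$n$ consistent estimator exists. Our theorems require no such estimator, and they identify the limit law. When both the response and $\Pi$ are Gaussian, Theorem 1 is a calculation in generalized least squares. The difficulty lies in nonlinear links and non-Gaussian laws.

The idea is as follows. The normalized efficient score, evaluated at an approximation $f$ of $g$, has a bias of order $\sqrt n\|g-f\|^2$, which may diverge. Rate conditions serve to make this bias small. We show instead that *the data determine the bias*. As a function of $(g(Z_1),\dots,g(Z_n))$, it has a gradient whose length is of order $\|g-f\|$. The posterior of this vector is strongly log-concave, so the Brascamp–Lieb inequality makes the posterior variance of the bias of order $\|g-f\|^2$. Consistency is therefore enough.

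The use of this inequality for log-concave posteriors is familiar; see Barbier, Panchenko and Sáenz (2022). Brunel (2026) treats Bernstein–von Mises theorems for log-concave posteriors in finite dimensions. Our Lemma 3 is related in spirit to the transport proof of closability in Ambrosio, Savaré and Zambotti (2009). The proof of Theorem 3 uses the likelihood-ratio method of Ibragimov and Has'minskii (1981), and a partially noncentered parametrization in the sense of Papaspiliopoulos, Roberts and Sköld (2007).

## 3. The proposed estimate

The covariates $X_1,X_2,\dots$ are independent with law $P_X$, and are independent of $g$. Given $g$ and the covariates, the $Y_i$ are independent and follow (1). Let $\mathcal D_n$ be the sigma-field generated by the first $n$ observations. The integrated likelihood is

$$L_n(\alpha)=\int\exp\Big\{\sum_{i=1}^n\ell\big(Y_i,W_i^T\alpha+f(Z_i)\big)\Big\}\,\Pi(df),\tag{2}$$

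and $\hat\alpha$ denotes any maximizer. The estimate does not involve $P_X$.

Primes on $\ell$ denote derivatives in $\theta$. The mean of $Y$ is $\mu=-b_2'/b_1'$, so that $\ell'(y,\theta)=b_1'(\theta)\{y-\mu(\theta)\}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P_X)$, and $\|\cdot\|_\infty$ for the essential supremum.

**Condition 1.** Formula (1) defines a density for every $\theta\in\mathbb R$. The functions $b_1,b_2$ have three continuous derivatives, and $b_1'$ and $\mu'$ are positive. The measure $\nu$ is carried by a closed interval $\mathcal Y$, and $\ell''<0$ on $\mathcal Y\times\mathbb R$.

This is Chen's Condition 4 with a closed interval. It covers the logistic, probit and Poisson log-linear models, and the normal model with known variance. Since $\ell''$ is affine in $y$, it is bounded away from zero on $\mathcal Y\times[-R,R]$ for every $R$. All moments of $Y$ are locally bounded in $\theta$.

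**Condition 2.** The vector $W$ is bounded, and $Z$ takes values in a space with a countably generated sigma-field. The process $g$ is jointly measurable, and $\|g\|_\infty<\infty$ almost surely. Every vector $(g(z_1),\dots,g(z_n))$ has a log-concave law.

Every measurable Gaussian process with bounded paths qualifies. So does every uniformly convergent series of bounded functions with independent Laplace or uniform coefficients. This includes wavelet series with uniformly distributed coefficients in a Hölder ball of any positive exponent. Conditioning on a convex constraint of positive probability preserves the condition.

Regard $\Pi$ as a law on $L^2(P_Z)$. Let $\mathcal H$ be the closed linear span of the differences of points in its support. If $\Pi$ has full support, then $\mathcal H=L^2(P_Z)$. Smaller spaces give additive and varying-coefficient models, since $Z$ may include $W$.

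For bounded $f$, put $\theta_f=W^T\alpha_0+f(Z)$ and $w_f=b_1'(\theta_f)\mu'(\theta_f)$. Let $h_f$ be the componentwise projection of $W$ on $\mathcal H$ in $L^2(w_f\,dP_X)$. The normalized efficient score and the efficient information at $f$ are

$$\begin{aligned}S_n(f)&=n^{-1/2}\sum_{i=1}^n\{W_i-h_f(Z_i)\}\,\ell'\big(Y_i,\theta_f(X_i)\big),\\ \Sigma(f)&=\int w_f\,(W-h_f)(W-h_f)^T\,dP_X.\end{aligned}\tag{3}$$

When $\mathcal H=L^2(P_Z)$, $\Sigma(f)$ is the matrix $\Sigma$ of Chen (1995). It is nonsingular exactly under the following condition.

**Condition 3.** No nontrivial linear combination of the components of $W$ belongs to $\mathcal H$.

## 4. Main results

Unless otherwise stated, probabilities refer to the joint law of $g$ and the data when $\alpha=\alpha_0$.

**Theorem 1.** *Suppose that Conditions 1 and 2 hold. Then, uniformly for $t$ in compact subsets of $\mathbb R^J$,*

$$\log\frac{L_n(\alpha_0+t/\sqrt n)}{L_n(\alpha_0)}=t^TS_n(g)-\tfrac12\,t^T\Sigma(g)\,t+o_p(1).\tag{4}$$

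**Corollary 1.** *Suppose that Conditions 1–3 hold.*

(a) *The estimate $\hat\alpha$ exists with probability tending to one, and*

$$\sqrt n(\hat\alpha-\alpha_0)=\Sigma(g)^{-1}S_n(g)+o_p(1).\tag{5}$$

(b) *The statistic $2\log\{L_n(\hat\alpha)/L_n(\alpha_0)\}$ converges in law to $\chi^2_J$.*

(c) *Give $\alpha$ a prior density that is bounded, and is continuous and positive at $\alpha_0$. The total variation distance between the posterior of $\sqrt n(\alpha-\hat\alpha)$ and $N(0,\Sigma(g)^{-1})$ tends to zero in probability.*

**Remark 1.** By (5), the functions $g$ at which the sampling law of $\sqrt n(\hat\alpha-\alpha_0)$ is farther than $\epsilon$ from $N(0,\Sigma(g)^{-1})$, in the bounded Lipschitz metric, form a set whose $\Pi$-probability tends to zero. All the conclusions remain valid if the true law of $g$ is only absolutely continuous with respect to $\Pi$.

**Remark 2.** Expansion (4) and Lemmas 2 and 4 below give local asymptotic mixed normality of the model with $\Pi$ known. By the convolution theorem for such models [Jeganathan (1982)], knowledge of $\Pi$ does not allow a regular estimator to improve on $\Sigma(g)^{-1}$.

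We next consider functionals of $g$, with the parametric part absent or known. Let

$$\Psi(f)=\int\Phi\big(z,f(z)\big)\,P_Z(dz).$$

Here $\Phi(z,\cdot)$ is twice continuously differentiable, and $\Phi,\Phi',\Phi''$ are bounded when the second argument is bounded. Define $a_f\in\mathcal H$ by

$$\langle w_fa_f,\phi\rangle=\langle\Phi'(\cdot,f),\phi\rangle\qquad\text{for all }\phi\in\mathcal H.\tag{6}$$

With $P_X$ held fixed, the information bound for $\Psi$ at $f$ is $V(f)=\langle w_f,a_f^2\rangle$.

**Theorem 2.** *Suppose that Conditions 1 and 2 hold and that $\alpha_0$ is known. Let $\hat\Psi$ be a posterior median of $\Psi(g)$. Then*

$$\sqrt n\{\hat\Psi-\Psi(g)\}=n^{-1/2}\sum_{i=1}^na_g(Z_i)\,\ell'\big(Y_i,\theta_g(X_i)\big)+o_p(1).$$

*The bounded Lipschitz distance between the posterior of $\sqrt n\{\Psi(g)-\hat\Psi\}$ and $N(0,V(g))$ tends to zero in probability.*

Examples are $\int g^2\,dz$ and $\int\mu(g)\,dz$ on a cube, when $Z$ has an unknown density bounded away from zero. The estimate $\hat\Psi$ then makes no use of that density. The second functional is of the kind for which Robins and Ritov (1997) showed that likelihood-based methods fail to be uniformly consistent.

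We now let the data choose the smoothing parameter.

**Condition 4.** The response is binary, with the logit or probit link. The vector $W$ is bounded and $E\operatorname{Var}(W\mid Z)$ is nonsingular. The density of $Z$ on $[0,1]^d$ is bounded away from zero and infinity. Finally, $g=\tau_0\xi$, where $\xi$ is a continuous centered Gaussian process of known law. Its reproducing kernel Hilbert space is the Sobolev space $H^{p+d/2}([0,1]^d)$, with an equivalent norm, for some $p>0$.

Let $L_n(\alpha,\tau)$ be (2) with $\Pi$ the law of $\tau\xi$. In the language of penalties, the smoothing parameter is $\tau^{-2}$.

**Theorem 3.** *Suppose that Condition 4 holds. Let $(\hat\alpha,\hat\tau)$ maximize $L_n(\alpha,\tau)$ over a compact rectangle $\Theta\subset\mathbb R^J\times(0,\infty)$ that contains $(\alpha_0,\tau_0)$ in its interior. Then (5) holds, with $\mathcal H=L^2(P_Z)$. The profile likelihood ratio statistic for $\alpha=\alpha_0$ converges in law to $\chi^2_J$.*

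**Remark 3.** Condition 4 covers Matérn fields of every smoothness $p>0$ in every dimension. It also covers integrated Wiener processes with a Gaussian polynomial part, which underlie smoothing splines. For $d\le3$, the Matérn range may be misspecified, since a change of range and a suitable change of scale give an equivalent law [Zhang (2004)]. We make no claim for unknown $p$, or for the estimate that maximizes over $g$ instead of integrating.

The last result shows that Theorem 1 does not extend to arbitrary laws, and that Theorem 3 does not extend to arbitrary Gaussian processes.

**Theorem 4.** *Consider the probit model with $W$ uniform on $\{0,1\}$ and $Z$ uniform on $[0,1]$, independently. There is a centered Gaussian process $\xi$ with bounded paths that has the following property. If $g=\tau\xi$, where $\tau^2$ is independent of $\xi$ and uniform on $[1,2]$, then every sequence of estimators $T_n$ satisfies*

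$$\liminf_{n\to\infty}\int_1^2P_\alpha\big\{|T_n-\alpha|\le(\log n)^{-4}\big\}\,d\alpha=0.$$

## 5. Preliminary lemmas

Conditions 1 and 2 are assumed in this section. A *statistic* is a $\mathcal D_n$-measurable variable; it may depend on $\alpha_0$, $P_X$ and $\Pi$. The first lemma collects known facts.

**Lemma 1.** *Let $\pi$ be a log-concave probability measure on $\mathbb R^n$. In (a) and (b), Lebesgue measure is also allowed.*

(a) [Prékopa (1973).] *If $F(a,u)$ is jointly log-concave, then $\int F(a,u)\,\pi(du)$ is log-concave in $a$.*

(b) [Brascamp and Lieb (1976).] *Suppose that $\nabla^2U\succeq cI$ on the support of $\pi$, with $c>0$. Under the probability measure proportional to $e^{-U}\pi$, every $C^1$ function $F$ satisfies $\operatorname{Var}F\le c^{-1}E|\nabla F|^2$. An $L$-Lipschitz function has variance at most $L^2/c$.*

(c) [McCann (1997); Ambrosio, Gigli and Savaré (2008), Section 9.4.] *Let $\pi_1$ be a probability measure with $d\pi_1/d\pi\le b$, and let $(u,u')$ be the optimal quadratic coupling of $\pi$ and $\pi_1$. For $0\le s\le1$, the Kullback–Leibler divergence of the law of $(1-s)u+su'$ from $\pi$ is at most $s\log b$.*

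By (a), $L_n$ is log-concave. It is positive and almost surely finite at all rational points, hence finite everywhere.

**Lemma 2.** *For every finite Borel partition $A_1,\dots,A_k$ of $L^2(P_Z)$, there are $\mathcal D_n$-measurable partitions $\hat A_{n1},\dots,\hat A_{nk}$ such that*

$$P\big(\hat A_{nj}\,\triangle\,\{g\in A_j\}\big)\to0.$$

*Every real Borel function of $g$ is a limit in probability of statistics.*

*Proof.* This is Doob's argument. By the strong law, the infinite data sequence determines $\langle\phi,\mu(\theta_g)\rangle$ for a countable dense set of $\phi$. Since $\mu$ is injective, it determines $g$. By martingale convergence, $P(g\in A_j\mid\mathcal D_n)\to1\{g\in A_j\}$. Choose the index $j$ with the largest conditional probability. The last assertion follows by approximation with simple functions. □

Let $\mathcal S_R$ be the support of the restriction of $\Pi$ to the closed set $\{\|f\|_\infty\le R\}$, and let $\mathcal S=\bigcup_{R\in\mathbb N}\mathcal S_R$. Then $\Pi(\mathcal S)=1$. The linear span $\mathcal H_0$ of $\mathcal S-\mathcal S$ consists of bounded functions and is dense in $\mathcal H$.

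For a random function $\eta$ independent of the covariates, let $M_n[\eta]$ be the law of the data when $Y_i$ has index $\eta(X_i)$. The next lemma says that the data cannot detect small shifts of $g$.

**Lemma 3.** *If $o_n$ are nonrandom, uniformly bounded functions of $X$, and $h\in\mathcal H_0$, then*

$$\big\|M_n[o_n+g+h/\sqrt n]-M_n[o_n+g]\big\|_{TV}\to0.$$

*Proof.* Fix $f\in\mathcal S_R$ and $b>0$, and put $s=b/\sqrt n$. We first show that

$$\big\|M_n[o_n+g]-M_n[o_n+(1-s)g+sf]\big\|_{TV}\to0.\tag{7}$$

The set $B=\{f'\in\mathcal S_R:\|f'-f\|\le\epsilon\}$ has positive probability. Hold the covariates fixed. Let $\pi$ be the law of $u=(g(Z_i))_{i\le n}$, let $\pi_1$ be its law given $g\in B$, and couple them as in Lemma 1(c). By Pinsker's inequality, replacing $u$ with $(1-s)u+su'$ changes the law of the responses by at most $\{s\log(1/\Pi(B))\}^{1/2}$.

Next replace $u'$ with $(f(Z_i))_{i\le n}$. On bounded intervals, the Hellinger distance in the family (1) is at most a constant times the difference of the indices. Hence, if $\max_i|u_i|\le R'$, this replacement changes the conditional law of the responses by at most

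$$Cs\Big[\sum_i\{u_i'-f(Z_i)\}^2\Big]^{1/2},$$

where $C$ does not depend on $\epsilon$ or $n$. The expectation of this bound, taken also over the covariates, is at most $Cb\epsilon$. The upper limit in (7) is thus at most $Cb\epsilon+P(\|g\|_\infty>R')$. Let $\epsilon\to0$ and then $R'\to\infty$.

Now take $f'\in\mathcal S$, and apply (7) with $f'$ in place of $f$ and with the offset $o_n+s(f-f')$. The second law in (7) is unchanged. This proves the lemma for $h=b(f-f')$. A general $h\in\mathcal H_0$ is a finite sum of such terms, which can be added one at a time. □

We treat Theorems 1 and 2 together. Fix $t\in\mathbb R^J$ and a function $\Phi$ as in Section 4. For bounded $f$, let $r_f$ be the unique element of $t^TW+\mathcal H$ such that

$$\langle w_fr_f,\phi\rangle=\langle\Phi'(\cdot,f),\phi\rangle\qquad\text{for all }\phi\in\mathcal H.\tag{8}$$

Put

$$s_n(f)=n^{-1/2}\sum_{i=1}^nr_f(X_i)\,\ell'\big(Y_i,\theta_f(X_i)\big),\qquad \sigma^2(f)=\langle w_f,r_f^2\rangle.$$

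If $\Phi=0$, then $s_n=t^TS_n$ and $\sigma^2=t^T\Sigma t$. If $t=0$, then $r_f=a_f$.

Subtracting (8) at $f$ from (8) at $f'$, with $\phi=r_{f'}-r_f$, gives

$$\|r_{f'}-r_f\|\le C_R\,\big\|(1+|r_f|)(f'-f)\big\|\qquad\text{if }\|f\|_\infty,\|f'\|_\infty\le R.\tag{9}$$

By dominated convergence, the right side tends to zero as $f'\to f$ within $\mathcal S_R$. In particular, $f\mapsto r_f$ is Borel on $\mathcal S$.

The following lemma is the main step.

**Lemma 4.** *There are statistics $T_n$ such that $T_n-\sqrt n\,\Psi(g)-s_n(g)\to0$ in probability.*

*Proof.* Write $U_n(f)=\sqrt n\,\Psi(f)+s_n(f)$, and fix $R$ and $\epsilon$. By separability, $\mathcal S_R$ can be partitioned into countably many Borel sets $A_j$, with associated points $f_j\in\mathcal S_R$, such that

$$\big\|(1+|r_{f_j}|)(g-f_j)\big\|\le\epsilon\qquad\text{for }g\in A_j.$$

Fix $j$ and write $f=f_j$. For $x=(w,z)$ and real $\delta$, define

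$$\begin{aligned}q(x,\delta)={}&r_f\,b_1'(\theta_f)\{\mu(\theta_f+\delta)-\mu(\theta_f)-\mu'(\theta_f)\delta\}\\&-\{\Phi(z,f+\delta)-\Phi(z,f)-\Phi'(z,f)\delta\},\end{aligned}$$

where $r_f$, $\theta_f$ and $f$ are evaluated at $x$. For $|\delta|\le2R$,

$$|q|+|\partial_\delta q|\le C_R(1+|r_f|)\,|\delta|.\tag{10}$$

With $u_i=g(Z_i)$, the bias term is

$$B_j(u)=n^{-1/2}\sum_{i=1}^nq\big(X_i,u_i-f(Z_i)\big).$$

*The centered part.* Let

$$\zeta=r_f\,\ell'(Y,\theta_f)-r_g\,\ell'(Y,\theta_g)-q\big(X,(g-f)(Z)\big).$$

For $g\in A_j$ we have $g-f\in\mathcal H$, so (8) gives

$$E(\zeta\mid g)=\langle w_fr_f,g-f\rangle+\Psi(g)-\Psi(f)-\langle\Phi'(\cdot,f),g-f\rangle=\Psi(g)-\Psi(f).$$

Therefore

$$U_n(f)-U_n(g)-B_j(u)=n^{-1/2}\sum_{i=1}^n\{\zeta_i-E(\zeta\mid g)\}.$$

Use (9), (10) and the bound $|\ell'(Y,\theta_f)-\ell'(Y,\theta_g)|\le C_R(1+|Y|)|g-f|$. They show that, given $g\in A_j$, this sum has second moment at most $C_R\epsilon^2$.

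*The bias term.* Let $\mathcal B=\{\max_i|u_i|\le R\}$. Given $\mathcal D_n$ and $\mathcal B$, the law of $u$ is proportional to

$$\exp\Big\{\sum_i\ell(Y_i,W_i^T\alpha_0+u_i)\Big\}$$

times a log-concave measure on $[-R,R]^n$. By Condition 1, Lemma 1(b) applies with a constant independent of $n$. Let $m_j$ be the mean of $B_j(u)$ under this law; it is a statistic.

Fix $k\ge j$, and apply Lemma 2 to $A_1,\dots,A_k$ and the complement of their union. Since $\hat A_{nj}\in\mathcal D_n$, Lemma 1(b) and (10) give

$$E\big[(B_j-m_j)^2\,1_{\mathcal B\cap\hat A_{nj}}\big]\le C_R\,E\Big[1_{\mathcal B\cap\hat A_{nj}}\,\frac1n\sum_i\big(1+|r_f(X_i)|\big)^2\{u_i-f(Z_i)\}^2\Big].$$

On $\mathcal B$, the average on the right is at most $4R^2n^{-1}\sum_i(1+|r_f(X_i)|)^2$, which is uniformly integrable. We may therefore replace $\hat A_{nj}$ on the right by $\{g\in A_j\}$, with an error $o(1)$. The resulting bound is $C_R\epsilon^2\Pi(A_j)+o(1)$.

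Set $T_n=U_n(f_j)-m_j$ on $\hat A_{nj}$ for $j\le k$, and $T_n=0$ elsewhere. The event $\mathcal B$ holds almost surely when $g\in\mathcal S_R$. Hence

$$\limsup_nP\big\{|T_n-U_n(g)|>\epsilon^{1/2}\big\}\le C_R\,\epsilon+1-\sum_{j\le k}\Pi(A_j).$$

Choose $R$ large, then $\epsilon$ small, then $k$ large. A diagonal choice completes the proof. □

**Lemma 5.** *There are uniformly integrable variables $\Lambda_n>0$ such that*

$$\log\Lambda_n=s_n(g)-\tfrac12\sigma^2(g)+o_p(1)$$

*and*

$$E\Big|E(\Lambda_n\mid\mathcal D_n)-\frac{L_n(\alpha_0+t/\sqrt n)}{L_n(\alpha_0)}\Big|\to0.\tag{11}$$

*Proof.* For $h\in\mathcal H_0$, put $r=t^TW+h$ and $\theta_i=\theta_g(X_i)$, and let

$$\Lambda_n^h=\exp\sum_{i=1}^n\big\{\ell\big(Y_i,\theta_i+r(X_i)/\sqrt n\big)-\ell(Y_i,\theta_i)\big\}.$$

Given $g$, Taylor's formula and the law of large numbers yield

$$\log\Lambda_n^h=n^{-1/2}\sum_ir(X_i)\,\ell'(Y_i,\theta_i)-\tfrac12\langle w_g,r^2\rangle+o_p(1).\tag{12}$$

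Thus $\Lambda_n^h$ has mean one and converges in law to a variable of mean one. It is therefore uniformly integrable. Also, $E(\Lambda_n^h\mid\mathcal D_n)$ is the density of $M_n[\theta_g+r/\sqrt n]$ with respect to $M_n[\theta_g]$. By Lemma 3, $\Lambda_n^h$ satisfies (11).

Next let $h(g)$ take finitely many values $h_j\in\mathcal H_0$, on Borel sets $A_j$. By Lemma 2 and uniform integrability,

$$E\Big|\Lambda_n^{h(g)}-\sum_j1_{\hat A_{nj}}\Lambda_n^{h_j}\Big|\to0.$$

The events $\hat A_{nj}$ belong to $\mathcal D_n$ and form a partition, so $\Lambda_n^{h(g)}$ also satisfies (11).

Choose such maps $h^{(k)}$ with $\|t^TW+h^{(k)}(g)-r_g\|\to0$ in probability. Let $\Lambda_n=\Lambda_n^{h^{(k_n)}(g)}$, where $k_n\to\infty$ so slowly that (11) and (12) persist. The conditional variance of the difference between the linear term in (12) and $s_n(g)$ tends to zero in probability. This gives the expansion of $\log\Lambda_n$. Uniform integrability follows as before. □

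## 6. Proofs of the theorems

### 6.1. Proof of Theorem 1 and Corollary 1

Take $\Phi=0$. By Lemmas 2 and 4, there are statistics $\hat\Lambda_n$ with $\hat\Lambda_n-\Lambda_n\to0$ in probability. For every $b$, uniform integrability gives

$$E\big[|E(\Lambda_n\mid\mathcal D_n)-\hat\Lambda_n|\,1\{|\hat\Lambda_n|\le b\}\big]\le E\big[|\Lambda_n-\hat\Lambda_n|\,1\{|\hat\Lambda_n|\le b\}\big]\to0.\tag{13}$$

By (11), the likelihood ratio differs from $\Lambda_n$ by $o_p(1)$. Since $\log\Lambda_n$ is tight, (4) holds for each $t$.

After $t^TS_n(g)$ is subtracted, the left side of (4) is concave in $t$ and converges in probability to $-t^T\Sigma(g)t/2$. Every subsequence has a further subsequence along which this convergence holds almost surely at all rational $t$. For concave functions, it is then locally uniform. This proves Theorem 1.

Under Condition 3, the quadratic in (4) has the unique maximizer $\Sigma(g)^{-1}S_n(g)$, which is tight. Concavity and locally uniform convergence give (a). Part (b) follows because $S_n(g)$ is asymptotically $N(0,\Sigma(g))$ given $g$.

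For (c), the concave function $\log L_n(\hat\alpha+s/\sqrt n)-\log L_n(\hat\alpha)$ converges locally uniformly to $-s^T\Sigma(g)s/2$. With probability tending to one, it is therefore at most $1-c(g)|s|$ for all $s$, where $c(g)>0$. Dominated convergence gives convergence of the posterior density in $L^1$. □

### 6.2. Proof of Theorem 2

Take $t=0$. Let $\pi_n$ be the conditional law of $s_n(g)$ given $\mathcal D_n$, and let $\hat V_n$ be statistics converging to $V(g)$. The pairs $(\pi_n,\hat V_n)$ are tight.

Apply Lemma 5 to $\lambda\Phi$, with $\lambda$ rational. The likelihood ratio in (11) is now one. Uniform integrability of $\Lambda_n$ gives

$$\lim_{b\to\infty}\limsup_nE\Big|\int\min\big(e^{\lambda x-\lambda^2\hat V_n/2},\,b\big)\,\pi_n(dx)-1\Big|=0.$$

Every limit in law $(\pi,V)$ of $(\pi_n,\hat V_n)$ thus satisfies $\int e^{\lambda x}\pi(dx)=e^{\lambda^2V/2}$ for all rational $\lambda$, almost surely. Hence $\pi=N(0,V)$.

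By Lemma 4, $\sqrt n\,\Psi(g)-T_n=-s_n(g)+o_p(1)$. The posterior of this variable is therefore asymptotically $N(0,V(g))$, and its median $\sqrt n\,\hat\Psi-T_n$ tends to zero. Both assertions follow. □

### 6.3. Proof of Theorem 3

Put $N=n^{d/(2p+d)}$ and $\vartheta_0=(\alpha_0,\tau_0)$. For $\vartheta=(\alpha,\tau)\in\Theta$, use the coordinates

$$t=\sqrt n(\alpha-\alpha_0),\qquad v=\sqrt N(\tau-\tau_0),$$

and write $\mathcal R_n(t,v)=L_n(\vartheta)/L_n(\vartheta_0)$.

Let $\lambda_j$ and $\phi_j$ be the eigenvalues and orthonormal eigenfunctions of the covariance operator of $\xi$ on $L^2(P_Z)$. The $\phi_j$ are complete. The numbers $\lambda_j^{1/2}$ are the singular values of a Sobolev embedding, so $\lambda_j\le Cj^{-1-2p/d}$ [Edmunds and Triebel (1996), Section 3.3]. Consequently,

$$n\sum_{j>N}\lambda_j\le CN.\tag{14}$$

The following lemma is proved in Section 7.

**Lemma 6.** *Suppose that Condition 4 holds, and let $\epsilon>0$. For large $n$, there are a set of designs of probability at least $1-\epsilon$ and events $\mathcal E_n\in\mathcal D_n$ with the following properties. Conditionally on any design in the set, for all $m\ge2$ and $\vartheta\in\Theta$:*

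(a) $E_\vartheta|\nabla\log\mathcal R_n(t,v)|^m\le C_m$;

(b) $P_{\vartheta_0}(\mathcal E_n)\ge1-\epsilon$ *and* $P_\vartheta(\mathcal E_n)\le C_m(1+|t|+|v|)^{-m}$.

*Step 1. Tightness.* Condition on such a design. Let $k=J+1$ and $F=\mathcal R_n^{1/(2k)}$. By Lemma 6(a) and a change of measure, $E_{\vartheta_0}|\nabla F|^{2k}\le C$. For a unit cube $I$ in the $(t,v)$-domain and $0<\delta\le1$, Morrey's inequality on subcubes of side $\delta$ gives

$$\sup_I\mathcal R_n\le C\Big(\delta^{-k}\int_I\mathcal R_n+\delta^k\int_I|\nabla F|^{2k}\Big).$$

Multiply by $1_{\mathcal E_n}$, take expectations and optimize over $\delta$. This yields

$$E_{\vartheta_0}\Big[1_{\mathcal E_n}\sup_I\mathcal R_n\Big]\le C\sup_IP_\vartheta(\mathcal E_n)^{1/2}.$$

By Lemma 6(b), these bounds are summable over a covering by unit cubes with bounded overlap, uniformly in $n$. Since $\epsilon$ is arbitrary, the set $\{\mathcal R_n\ge1\}$ is bounded in probability. It contains both the unrestricted maximizer and the maximizer subject to $t=0$. Morrey's inequality also shows that the Hölder norm of $F$ on each compact set is bounded in probability.

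*Step 2. Factorization.* We show that, for fixed $(t,v)$,

$$\mathcal R_n(t,v)=\mathcal R_n(t,0)\,\mathcal R_n(0,v)+o_p(1).\tag{15}$$

Let $\tau_n=\tau_0+v/\sqrt N$, and put

$$\Delta_n=(\tau_n/\tau_0-1)\sum_{j>N}\langle g,\phi_j\rangle\phi_j.$$

The expansion of $g$ converges uniformly, almost surely, by the Itô–Nisio theorem. Hence $\|\Delta_n\|_\infty\to0$. By (14), $nE\|\Delta_n\|^2\le C$.

Let $\rho_n(g)$ be the likelihood ratio of $\tau_n$ to $\tau_0$ based on the coefficients with $j\le N$. Under $\rho_n\Pi$, the function $g+\Delta_n$ has the law of $\tau_n\xi$. For $h\in H^{p+d/2}$ and $r=t^TW+h$, define

$$\bar\Lambda_n^h=\rho_n\exp\sum_i\big\{\ell\big(Y_i,\theta_i+\Delta_n(Z_i)+r(X_i)/\sqrt n\big)-\ell(Y_i,\theta_i)\big\}.$$

Let $\Gamma_n$ be the same expression with $r=0$. Then $E(\Gamma_n\mid\mathcal D_n)=\mathcal R_n(0,v)$. By the Cameron–Martin theorem, the laws of $\tau_n\xi$ and $\tau_n\xi+h/\sqrt n$ merge in total variation. Therefore

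$$E\big|E(\bar\Lambda_n^h\mid\mathcal D_n)-\mathcal R_n(t,v)\big|\to0.\tag{16}$$

For both links, $\ell''$ is bounded. The Kullback–Leibler divergence between two members of (1) is thus at most a constant times the squared difference of their indices. Also, $E\rho_n\log\rho_n\le C$. It follows that $E\bar\Lambda_n^h\log\bar\Lambda_n^h\le C$, even when $h$ depends on $g$, provided that $\|h\|$ is bounded. All these variables, and $\Gamma_n$, are therefore uniformly integrable.

For fixed $h$, the mean value theorem gives

$$\log\bar\Lambda_n^h-\log\Gamma_n-\log\Lambda_n^h=n^{-1/2}\sum_ir(X_i)\,\Delta_n(Z_i)\,\ell''(Y_i,\theta_i)+o_p(1).$$

Given $g$, the sum on the right has variance at most $C\|\Delta_n\|^2$ and mean $-\langle rw_g,\sqrt n\,\Delta_n\rangle$. The mean tends to zero in probability, because $\sqrt n\|\Delta_n\|=O_p(1)$ and $\Delta_n$ is orthogonal to $\phi_j$ for all $j\le N$.

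Now pass to finitely valued maps $h(g)$, and then to a diagonal sequence, exactly as in Lemma 5. The maps can be chosen with bounded norms, since $h_g$ is here a weighted conditional mean of the bounded vector $W$. We obtain uniformly integrable variables $\bar\Lambda_n$ that satisfy (16). By Theorem 1, they also satisfy

$$\bar\Lambda_n=\Gamma_n\,\mathcal R_n(t,0)+o_p(1).$$

Conditioning on $\mathcal D_n$ as in (13) proves (15).

*Step 3. Conclusion.* By (15), Theorem 1 and the equicontinuity from Step 1,

$$\mathcal R_n(t,v)=\mathcal R_n(0,v)\exp\{t^TS_n(g)-\tfrac12t^T\Sigma(g)t\}+o_p(1),$$

uniformly on compact sets. At the maximizer $(\hat t,\hat v)$ we have $\mathcal R_n\ge1$, so $\mathcal R_n(0,\hat v)$ is bounded away from zero in probability. Comparing $\mathcal R_n(\hat t,\hat v)$ with $\mathcal R_n(\Sigma(g)^{-1}S_n(g),\hat v)$ gives (5). The same expansion shows that the profile likelihood ratio statistic equals $S_n(g)^T\Sigma(g)^{-1}S_n(g)+o_p(1)$. □

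### 6.4. Proof of Theorem 4

Let $a_1=1$ and $a_{k+1}=2^{a_k}$. Let $\xi_k$ be independent step functions, with independent standard normal values on the dyadic intervals of length $2^{-a_k}$. Since $E\|\xi_k\|_\infty\le C\sqrt{a_k}$, the process $\xi=\sum_ka_k^{-1}\xi_k$ has bounded paths.

Take $n=\lfloor2^{a_k/3}\rfloor$. Write $\xi_{<k}=\sum_{l<k}a_l^{-1}\xi_l$, which involves at most $2a_k$ normal variables, and put $\omega=\sum_{l\ge k}a_l^{-2}$.

With probability tending to one, the $Z_i$ lie in distinct dyadic intervals of length $2^{-a_k}$. For such a design, the values $(\xi-\xi_{<k})(Z_i)$ are independent $N(0,\omega)$ variables. Given $\tau$ and $\xi_{<k}$, the responses then follow a probit model with index

$$\frac{\alpha W_i+\tau\,\xi_{<k}(Z_i)}{(1+\tau^2\omega)^{1/2}}.\tag{17}$$

Let $1\le\rho\le1+a_k^{-3}$, and define $\tilde\tau$ by $1+\tilde\tau^2\omega=\rho^2(1+\tau^2\omega)$. Replacing $(\alpha,\tau)$ with $(\rho\alpha,\tilde\tau)$ changes (17) only by replacing $\tau$ in the numerator with $\tilde\tau/\rho$. Since $\omega\ge a_k^{-2}$,

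$$(\tilde\tau/\rho)^2-\tau^2=(1-\rho^{-2})/\omega=O(a_k^{-1}).$$

Such a change of scale alters the law of at most $2a_k$ normal variables by $O(a_k^{-1/2})$ in total variation. Moreover, $\tilde\tau^2$ is uniform on an interval whose endpoints are within $O(a_k^{-1})$ of 1 and 2. Hence the laws of the data at $\alpha$ and at $\rho\alpha$ merge in total variation, uniformly in $\alpha$ and $\rho$.

Put $\delta=(\log n)^{-4}$, which is $o(a_k^{-3})$. Fix $m$. The events $\{|T_n-\alpha-3j\delta|\le\delta\}$, $0\le j<m$, are disjoint. Therefore, uniformly for $\alpha\in[1,2]$,

$$\sum_{j<m}P_{\alpha+3j\delta}\big\{|T_n-\alpha-3j\delta|\le\delta\big\}\le1+o(1).$$

Integrating over $\alpha$ shows that the integral in Theorem 4 is at most $1/m+o(1)$ along this sequence of sample sizes. Let $m\to\infty$. □

## 7. Proof of Lemma 6

Let $K$ be the covariance matrix of $(\xi(Z_i))_{i\le n}$, with eigenvalues $\kappa_1\ge\dots\ge\kappa_n$ and orthonormal eigenvectors $e_j$. Let $\mathscr W$ be the matrix with rows $W_i^T$. Put $M=\lfloor(\gamma N)^{1/d}\rfloor^d$, where the small constant $\gamma>0$ will be fixed in Step 4. Constants may depend on $\epsilon$. Unless indicated, they do not depend on $\gamma$.

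*Step 1. The designs.* Divide $[0,1]^d$ into $\lceil n^{1/(2d)}\rceil^d$ equal cubes, called cells. We use the designs for which every cell contains at least $c\sqrt n$ points and

$$\sum_j\min(\kappa_j,1)\le CN,\qquad \kappa_M\ge c\,(N/M)^{1+2p/d},\qquad \mathscr W^T(I+K)^{-1}\mathscr W\succeq cnI.\tag{18}$$

The cell condition holds with probability tending to one, by binomial tail bounds.

The eigenfunctions with $j\le N$ contribute to $K$ a matrix of rank at most $N$. By (14), the others contribute a matrix with expected trace at most $CN$. Markov's inequality gives the first bound in (18), with probability at least $1-\epsilon/2$ for large $C$.

For the second, divide $[0,1]^d$ into $M$ equal cubes and place a rescaled smooth bump in each. A combination of these bumps with coefficient vector $a$ has squared Sobolev norm at most $CM^{2p/d}|a|^2$. This is clear for integer orders and follows in general by interpolation. With probability tending to one, the sum of its squares over the design is at least $c(n/M)|a|^2$ for all $a$. The minimax characterization of eigenvalues gives $\kappa_M\ge cnM^{-1-2p/d}$, and $n=N^{1+2p/d}$.

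For the third, write $\mathscr W=\bar{\mathscr W}+\mathscr V$, where $\bar{\mathscr W}$ is the conditional mean given the $Z_i$. Write $(I+K)^{-1}=I-S$, so that $\operatorname{tr}S=O_p(N)$. Conditional moment calculations give $\mathscr V^TS\mathscr V=O_p(N)$ and $\bar{\mathscr W}^T(I-S)\mathscr V=O_p(\sqrt n)$. Hence

$$\mathscr W^T(I+K)^{-1}\mathscr W\succeq\mathscr V^T\mathscr V-o_p(n)I,$$

which suffices. From now on the design is fixed.

*Step 2. Coordinates.* Let $Q$ be the projection on the span of the $e_j$ with $\kappa_j>1$, and let $Q^\perp=I-Q$. Put

$$A=\sum_j\min(\kappa_j,1)^{1/2}e_je_j^T,\qquad B=\sum_{\kappa_j>1}\kappa_j^{-1}e_je_j^T,\qquad G=Q+\tau AQ^\perp.$$

The matrices $A$ and $B$ have operator norm at most one and squared Hilbert–Schmidt norm at most $CN$. Also, $\operatorname{rank}Q\le CN$.

The vector $(g(Z_i))_{i\le n}$ can be represented as $Gx$, where $x$ is centered normal with precision matrix $\tau^{-2}B+Q^\perp$. With $\theta=\mathscr W\alpha+Gx$, the joint log density of $x$ and the responses is, up to a constant,

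$$\mathcal L=\sum_i\ell(Y_i,\theta_i)-\tfrac12x^T(\tau^{-2}B+Q^\perp)x-(\operatorname{rank}Q)\log\tau.$$

Write $\ell'$ for the vector with entries $\ell'(Y_i,\theta_i)$. Then

$$\partial_\alpha\mathcal L=\mathscr W^T\ell',\qquad \partial_\tau\mathcal L=(\ell')^TAQ^\perp x+\tau^{-3}x^TBx-\tau^{-1}\operatorname{rank}Q.\tag{19}$$

Given $x$, the entries of $\ell'$ are independent and centered. For both links, each of their moments is bounded uniformly in $\theta$. Whittle's (1960) inequalities state that linear forms, and centered quadratic forms, in such variables have $L^m$ norm at most $C_m$ times the Euclidean norm of the coefficients. The same applies to the standardized coordinates of $x$.

The two scores in (19) therefore have $L^m$ norms at most $C_m\sqrt n$ and $C_m\sqrt N$. The scores of $L_n$ are their conditional expectations given $\mathcal D_n$, which proves (a).

The quadratic form inequality also shows that $|A\ell'|^2$ differs from its conditional mean, which is at most $CN$, by a variable of $L^m$ norm at most $C_m\sqrt N$. Hence, for a suitable $C$,

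$$E_\vartheta\big(|A\ell'|-C\sqrt N\big)_+^m\le C_m.\tag{20}$$

*Step 3. A strongly log-concave posterior.* Let $\mathcal C$ be the event that the average response in every cell lies in $[\eta,1-\eta]$. Since $g$ is bounded, Hoeffding's inequality gives $P_{\vartheta_0}(\mathcal C)\ge1-\epsilon/2$ for small $\eta$ and large $n$.

By Sobolev embedding, $E\{\xi(z)-\xi(z')\}^2\le C|z-z'|^{2\beta}$ for some $\beta>0$. By Kolmogorov's criterion, a Hölder norm of $\xi$ has all moments. Thus, outside an event of probability $O(n^{-m})$ for every $m$, the oscillation of $g$ on each cell is at most one.

Let $\mathcal B=\{\max_i|\theta_i|\le R\}$, with $R$ large. If the oscillation bound holds and $\mathcal B$ fails, then in some cell all the success probabilities are below $\eta/2$, or all are above $1-\eta/2$. Hoeffding's inequality now gives, uniformly in $\vartheta$,

$$P_\vartheta(\mathcal C\setminus\mathcal B)=O(n^{-m})\qquad\text{for every }m.\tag{21}$$

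Choose a $C^2$ function $\chi$ that vanishes on $[-R,R]$, with $0\le\chi''\le1$ and with $\chi''=1$ outside $[-R-1,R+1]$. Put $\tilde\ell=\ell-\chi$, so that $c\le-\tilde\ell''\le C$ everywhere. Let $\tilde{\mathcal L}$ be $\mathcal L$ with $\tilde\ell$ in place of $\ell$. Let $\tilde E_\vartheta$ denote expectation over $x$ under the density proportional to $e^{\tilde{\mathcal L}}$. Since $G^TG\succeq Q$, we have $-\nabla_x^2\tilde{\mathcal L}\succeq cI$. Thus Lemma 1(b) applies for all parameters and all responses.

Take $\gamma$ so small that $\kappa_M>1$, and define

$$T(x)=\Big\{M^{-1}\sum_{j\le M}\frac{(e_j^Tx)^2}{\kappa_j}\Big\}^{1/2},$$

$$\Xi_1(\vartheta)=n^{-1/2}\tilde E_\vartheta\,\mathscr W^T\tilde\ell',\qquad \Xi_2(\vartheta)=\sqrt N\,(\tilde E_\vartheta T-\tau).$$

Under $P_\vartheta$, the variable $MT^2/\tau^2$ is $\chi^2_M$.

Let $\mathcal G_\vartheta$ be the event on which $\mathcal C$ holds, $P_\vartheta(\mathcal B\mid\mathcal D_n)\ge1/2$, and $E_\vartheta(|A\tilde\ell'|\mid\mathcal D_n)\le C\sqrt N$. Since $\chi\ge0$ and $\chi$ vanishes on $[-R,R]$, on $\mathcal G_\vartheta$ the modified posterior is at most twice the true posterior.

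The vector $\tilde\ell'-\ell'$ vanishes on $\mathcal B$, and its moments grow at most polynomially in $n$. By (21), its moments on $\mathcal C$ tend to zero. Together with (20), Step 2 and Jensen's inequality, this gives, for every $m$ and with $\Xi=(\Xi_1,\Xi_2)$,

$$P_\vartheta(\mathcal C\setminus\mathcal G_\vartheta)\le C_mn^{-m},\qquad E_\vartheta\big[|\Xi(\vartheta)|^m1_{\mathcal G_\vartheta}\big]\le C_{m,\gamma}.\tag{22}$$

*Step 4. Separation.* We show that, for small $\gamma$,

$$|\Xi(\vartheta)-\Xi(\vartheta_0)|\ge c\,(|t|+|v|)\qquad\text{on }\mathcal G_\vartheta.\tag{23}$$

We repeatedly use the formula $\partial\tilde EF=\tilde E\,\partial F+\operatorname{Cov}(F,\partial\tilde{\mathcal L})$ for a derivative in a parameter. Covariances are bounded by the Cauchy–Schwarz inequality and Lemma 1(b).

First hold $\alpha$ fixed and let the scale vary over its range. Put $a=\tilde EA\tilde\ell'$. At the true scale, $|a|\le C\sqrt N$ on $\mathcal G_\vartheta$. The identity $\tilde E\nabla_x\tilde{\mathcal L}=0$ gives

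$$B\,\tilde Ex=\tau^2Qa,\qquad Q^\perp\tilde Ex=\tau Q^\perp a.$$

The three vectors $A\tilde\ell'$, $Bx$ and $AQ^\perp x$ thus have means of length at most $C|a|$. Their Jacobians in $x$ have squared Hilbert–Schmidt norm at most $CN$. By Lemma 1(b), each has mean square length at most $C(N+|a|^2)$.

From (19),

$$\nabla_x\partial_\tau\tilde{\mathcal L}=G\operatorname{diag}(\tilde\ell'')AQ^\perp x+Q^\perp A\tilde\ell'+2\tau^{-3}Bx.$$

Hence $\operatorname{Var}(\partial_\tau\tilde{\mathcal L})\le C(N+|a|^2)$. The map $x\mapsto A\tilde\ell'$ is Lipschitz with a bounded constant, so

$$|\partial_\tau a|\le\big|\operatorname{Cov}(A\tilde\ell',\partial_\tau\tilde{\mathcal L})\big|+\big|\tilde EA\operatorname{diag}(\tilde\ell'')AQ^\perp x\big|\le C(\sqrt N+|a|).$$

Gronwall's inequality gives $|a|\le C\sqrt N$ over the whole range of scales. Therefore $\operatorname{Var}(\partial_\tau\tilde{\mathcal L})\le CN$ over that range. Replacing the outer factor $A$ in the last display with $n^{-1/2}\mathscr W^T$ gives $|\partial_\tau\Xi_1|\le C\sqrt N$.

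Next hold the scale at $\tau_0$. The last bound in (18) shows that $\tilde{\mathcal L}+cn|\alpha|^2/2$ is jointly concave in $(\alpha,x)$ for some $c>0$. Here we use the fact that the minimum of $|\mathscr Wb+u|^2+u^TK^+u$ over $u$ in the range of $K$ is $b^T\mathscr W^T(I+K)^{-1}\mathscr Wb$. By Lemma 1(a), $\log\int e^{\tilde{\mathcal L}}dx$ is strongly concave in $\alpha$ with modulus $cn$. Its gradient is $\sqrt n\,\Xi_1$. Combining this with the bound on $\partial_\tau\Xi_1$, we get

$$|\Xi_1(\vartheta)-\Xi_1(\vartheta_0)|\ge c|t|-C|v|.\tag{24}$$

Finally, $T$ has Lipschitz constant $(M\kappa_M)^{-1/2}$, which is at most $C\gamma^{p/d}N^{-1/2}$ by (18). Along the same two segments,

$$|\partial_\tau\tilde ET|\le C\gamma^{p/d},\qquad |\partial_\alpha\tilde ET|\le C\gamma^{p/d}\sqrt{n/N}.$$

It follows that

$$|\Xi_2(\vartheta)-\Xi_2(\vartheta_0)|\ge|v|-C\gamma^{p/d}(|t|+|v|).\tag{25}$$

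Since $p>0$, inequalities (24) and (25) imply (23) when $\gamma$ is small.

*Step 5. The events.* Let $\mathcal E_n=\mathcal C\cap\{|\Xi(\vartheta_0)|\le b\}$. By (22), $P_{\vartheta_0}(\mathcal E_n)\ge1-\epsilon$ for large $b$ and $n$. On $\mathcal E_n\cap\mathcal G_\vartheta$, (23) gives $|\Xi(\vartheta)|\ge c(|t|+|v|)-b$. Since $|t|+|v|\le C\sqrt n$ on $\Theta$, Markov's inequality and (22) give the second bound in (b). □

## REFERENCES

AMBROSIO, L., GIGLI, N. and SAVARÉ, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, Basel.

AMBROSIO, L., SAVARÉ, G. and ZAMBOTTI, L. (2009). Existence and stability for Fokker–Planck equations with log-concave reference measure. *Probab. Theory Related Fields* **145** 517–564.

BARBIER, J., PANCHENKO, D. and SÁENZ, M. (2022). Strong replica symmetry for high-dimensional disordered log-concave Gibbs measures. *Inf. Inference* **11** 1079–1108.

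BICKEL, P. J. and KLEIJN, B. J. K. (2012). The semiparametric Bernstein–von Mises theorem. *Ann. Statist.* **40** 206–237.

BRASCAMP, H. J. and LIEB, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22** 366–389.

BRUNEL, V.-E. (2026). Bernstein–von Mises theorem for log-concave posteriors. arXiv:2602.10256.

CASTILLO, I. (2012). A semiparametric Bernstein–von Mises theorem for Gaussian process priors. *Probab. Theory Related Fields* **152** 53–99.

CASTILLO, I. and ROUSSEAU, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* **43** 2353–2383.

CHEN, H. (1995). Asymptotically efficient estimation in semiparametric generalized linear models. *Ann. Statist.* **23** 1102–1129.

DIGGLE, P. J., TAWN, J. A. and MOYEED, R. A. (1998). Model-based geostatistics. *J. Roy. Statist. Soc. Ser. C* **47** 299–350.

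DOOB, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications* 23–27. CNRS, Paris.

EDMUNDS, D. E. and TRIEBEL, H. (1996). *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge Univ. Press.

GREEN, P. J. (1987). Penalized likelihood for general semi-parametric regression models. *Internat. Statist. Rev.* **55** 245–259.

IBRAGIMOV, I. A. and HAS'MINSKII, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer, New York.

JEGANATHAN, P. (1982). On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal. *Sankhyā Ser. A* **44** 173–212.

MAMMEN, E. and VAN DE GEER, S. (1997). Penalized quasi-likelihood estimation in partial linear models. *Ann. Statist.* **25** 1014–1035.

MCCANN, R. J. (1997). A convexity principle for interacting gases. *Adv. Math.* **128** 153–179.

PAPASPILIOPOULOS, O., ROBERTS, G. O. and SKÖLD, M. (2007). A general framework for the parametrization of hierarchical models. *Statist. Sci.* **22** 59–73.

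PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

RICE, J. (1986). Convergence rates for partially splined models. *Statist. Probab. Lett.* **4** 203–208.

RITOV, Y. and BICKEL, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18** 925–938.

RITOV, Y., BICKEL, P. J., GAMST, A. C. and KLEIJN, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: Can it be CODA? *Statist. Sci.* **29** 619–639.

ROBINS, J. M. and RITOV, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* **16** 285–319.

ROBINS, J., TCHETGEN TCHETGEN, E., LI, L. and VAN DER VAART, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3** 1305–1321.

ROSA, P. (2026). Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

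SEVERINI, T. A. and WONG, W. H. (1992). Profile likelihood and conditionally parametric models. *Ann. Statist.* **20** 1768–1802.

WAHBA, G. (1978). Improper priors, spline smoothing and the problem of guarding against model errors in regression. *J. Roy. Statist. Soc. Ser. B* **40** 364–372.

WHITTLE, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* **5** 302–305.

YANG, Y., CHENG, G. and DUNSON, D. B. (2015). Semiparametric Bernstein–von Mises theorem: Second order studies. arXiv:1503.04493.

ZHANG, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *J. Amer. Statist. Assoc.* **99** 250–261.
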